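# Active Learning of Two-Source Topologies: Exact Certificates and Sharp Bounds under Balanced Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given only the routing tree from one source to $N$ receivers, we wish to locate the points where the routes of a second source join it, by querying 2-by-2 components (quartets). Sattari et al. showed that between $\lceil N/2\rceil$ and $N-1$ error-free quartets are needed, and suggested repeating queries when they are noisy. We first make their lower bound exact. For every topology $x$, we give closed formulas for the fewest quartets that certify $x$ and for the fractional relaxation $\tau(x)$. We then show that $\tau$ governs the noisy problem. Suppose that the noise is independent across queries, known and balanced; for example, a wrong answer may be uniform over the other three quartet types. For every tree and error probability $\delta\le 1/2$, the optimal worst-case expected number of queries is
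$$(1-\delta)\,\kappa L/D\ \pm\ O(N\sqrt L),$$
where $L=\ln(N/\delta)$, $D$ is the divergence of the noise, and $\kappa=\max_x\tau(x)$. The coefficient $\kappa$ equals $N/2$ for stars, $56N/81$ for perfect ternary trees with $N\ge81$, $57N/64$ for perfect binary trees with $N\ge32$, and $N-1$ for tall binary trees.

## I. Introduction

End-to-end probes can reveal the routing structure of a network without help from its routers, but each probe consumes bandwidth. With several sources, the basic measurement is the *quartet*, the subnetwork connecting two sources to two receivers, which has one of four types [2], [3]. Sattari, Kurant, Anandkumar, Markopoulou and Rabbat [1] asked how many quartets must be measured to attach a second source to a known tree with $N$ receivers. They proved a lower bound of $\lceil N/2\rceil$ and gave the Receiver Elimination Algorithm (REA), which uses $N-1$.

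Their work leaves two questions. First, the lower bound ignores the topology and is not always tight. What is the best bound for a given topology? Second, quartet types are estimated from packet statistics and may be reported incorrectly. How many noisy queries are needed? We show that the answer to the first question determines the answer to the second. Our contributions are the following.

1) We determine, for every topology $x$, the size of its smallest certificate and its fractional certificate number $\tau(x)$ (Theorem 4.1).

2) For independent noise with a known law, we prove a lower bound proportional to $\tau\ln(N/\delta)$. It holds at some topology close to any prescribed one (Theorem 5.1).

3) We give an algorithm that does not know $x$, but whose expected cost is at most proportional to $\tau(x)\ln(N/\delta)$ (Theorem 6.1). For balanced noise, defined in Section III, the leading constants of the two bounds agree. This holds uniformly over all trees, including when $\delta$ is fixed and $N$ grows.

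4) We compute the worst-case coefficient for the four synthetic tree families of [1] (Theorem 6.5). Under balanced noise, this gives exactly how far the coefficient $N-1$ of REA can be lowered on each family.

Section II reviews related work and Section III sets up the model. Sections IV and V prove the lower bounds without and with noise. Section VI presents the algorithm and compares it to REA. Section VII discusses extensions and Section VIII concludes.

## II. Related Work

**Tomographic approaches.** The reduction of multiple-source tomography to quartets is due to Rabbat, Coates and Nowak [2], [3]. Network coding was used to distinguish all four types in [4], which also contains an $N/2$ lower bound. The closest work is [1], whose model we adopt. Its Section VII-B proposes majority voting or noisy Generalized Binary Search [8], without a bound specific to this problem. We know of no later such bound. Noise-robust multiple-source inference from pairwise distances, a different kind of measurement, is treated in [5].

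**Active hypothesis testing.** For a fixed set of hypotheses and $\delta\to0$, Chernoff [6] expressed the optimal cost through a max-min program. Naghshvar and Javidi [7] gave bounds that also track the number of hypotheses. For uniform errors, Theorem 4.1 solves Chernoff's program for our problem. This does not settle the case of fixed $\delta$ and growing $N$. There are fewer than $4^N$ hypotheses, so entropy arguments give only $\Omega(N)$, whereas the answer has order $N\log N$. We use the change-of-measure inequality of [9] and the guess-then-confirm principle of [6], [10].

**Computing with noisy queries.** Feige et al. [11] showed that noise costs a logarithmic factor for some problems and not for others. Gu, Li and Xu [12] obtained sharp constants for threshold and counting problems, with queries to single input bits. Here a query reads two conjunctions of constrained bits, and the constant depends on the shape of the tree.

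**Combinatorial tools.** Our certificates are teaching sets in the sense of [13], and fractional certificates are standard in query complexity [14]. The construction in Section IV adapts the pairing of leaves used to cover a tree by paths [15]. Section V applies a ball-growing argument, familiar from graph decomposition [16], to the set of hypotheses.

## III. Problem Statement

**Topology to be inferred.** Let $T$ be the logical tree of source $S_1$, rooted at its first branching point $r$. Its leaves are the receivers $R_1,\dots,R_N$, where $N\ge2$, and each internal vertex has at least two children. We do not count the *source link* $(S_1,r)$ as a link of $T$, so $T$ has at most $2N-2$ links. Let $B_{i,j}$ be the lowest common ancestor of $R_i$ and $R_j$.

The route from $S_2$ to $R_i$ joins the route from $S_1$ at a point $J_i$ and follows it from there. We must find the link containing each $J_i$. Since two routes from $S_2$ never meet again after separating, we have:

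> **(R)** If $J_i$ and $J_j$ both lie above $B_{i,j}$, then they coincide.

Every placement satisfying (R) is realized by connecting $S_2$ directly to each distinct joining point. The algorithm is given $T$ only. A footnote in [1] regards the tree of $S_2$ as available too, but neither the lower bound nor the algorithms there use it. Our lower bounds do not cover algorithms that do.

**Configurations.** Call a link *on* if it lies entirely between $J_i$ and $R_i$ for some $i$, and *off* otherwise. A path is on if all its links are on. A vertex is *live* if it is a receiver or has an on child link. A link is live if its lower end is live.

A *configuration* is an on/off labelling of $T$ in which every on link is live. Every live vertex is then joined by a downward on path, possibly empty, to some receiver. We call such a receiver a *representative* of the vertex.

Placements satisfying (R) correspond bijectively to configurations. Indeed, (R) forces a link containing a joining point to be off. Hence $J_i$ lies on the first off link above $R_i$, or on the source link if there is none. Conversely, this rule turns any configuration into a placement that satisfies (R) and has the given labels. In particular, there are fewer than $4^N$ configurations.

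**Quartet queries.** The query $q=(R_i,R_j)$ has *apex* $B_{i,j}$ and two *arms*, the paths from the apex to $R_i$ and to $R_j$. Its type $q(x)\in\{0,1\}^2$ records which arms are on in configuration $x$. Types 1, 2, 3, 4 of [1] are $11,10,01,00$.

**Certificates.** A *certificate* for $x$ is a set of queries on which no other configuration agrees with $x$. Let $C(x)$ be its minimum size. Every correct noiseless algorithm makes at least $C(x)$ queries on $x$, and one that first tries a smallest certificate for $x$ makes exactly that many. Thus $C(x)$ is the best possible lower bound for the topology $x$.

The *fractional certificate number* $\tau(x)$ is the least total nonnegative weight on queries such that, for each $x'\ne x$, the queries with $q(x')\ne q(x)$ have total weight at least 1. REA identifies every configuration with $N-1$ queries [1, Sec. VI], so $\tau(x)\le C(x)\le N-1$.

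**Noise.** A query of true type $a$ returns a sample from a known distribution $W_a$, independently of all earlier samples. The four distributions are distinct and have full support on a common finite alphabet. Put
$$D^-=\min_{a\ne b}\mathrm{KL}(W_a\|W_b),\qquad D^+=\max_{a,b\text{ differ in one bit}}\mathrm{KL}(W_a\|W_b).$$
The noise is *balanced* if $D^-=D^+$, and we then write $D$ for this value. Two standard models are balanced.

- *Uniform errors.* Each wrong type is reported with probability $p/3$, where $0<p<3/4$. Here $D=(1-\frac{4p}3)\ln\frac{3(1-p)}p$.
- *Independent bit errors.* Each bit is inverted with probability $p$, where $0<p<1/2$. Here $D=(1-2p)\ln\frac{1-p}p$.

**Objective.** An adaptive, possibly randomized algorithm is *$\delta$-correct* if, for every $x$, it stops almost surely and outputs $x$ with probability at least $1-\delta$. Let $n(x)$ be its expected number of queries on $x$. Throughout, $0<\delta\le1/2$ and $L=\ln(N/\delta)>1$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the noise.

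## IV. Exact Lower Bound

Fix a configuration $x$. A *cut link* is a live link that is off. A *terminal* is a cut link, or an on link that ends at a receiver.

A *head* is an internal vertex that is the root or whose parent link is off. The *region* of a head $v$ consists of the links whose upper end is reached from $v$ by a downward on path, possibly empty. The regions partition the links. The live links of the region form the *block* of $v$. Let $\ell(v)$ be the number of terminals in this block.

The *branch* at a live link $e$ consists of $e$ and the links of its block below $e$. Its *size* is its number of terminals. It is *mixed* if it has exactly two terminals, one on and one cut. The *main branches* of $v$ are the branches at its live child links. Define
$$\varepsilon(v)=\begin{cases}2&\text{if there is exactly one main branch, and it is mixed,}\\ 1&\text{if there is exactly one main branch, and it is not mixed,}\\ 1&\text{if there are exactly two, one mixed and one of size 1,}\\ 0&\text{otherwise.}\end{cases}$$

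**Theorem 4.1.** *For every tree and every configuration $x$,*
$$\tau(x)=\sum_{v\text{ head}}\frac{\ell(v)+\varepsilon(v)}2,\qquad C(x)=\sum_{v\text{ head}}\left\lceil\frac{\ell(v)+\varepsilon(v)}2\right\rceil .$$
*Moreover, there is a list of $2\tau(x)$ queries, with repetitions allowed, such that every $x'\neq x$ disagrees with $x$ on at least two entries.*

We call such a list a *double certificate*. The terminals are the $N$ receiver links and the parent links of the live heads other than $r$. So the theorem gives
$$2\tau(x)=N+\sum_{v\text{ head}}g(v),\qquad g(v)=\varepsilon(v)+\mathbf 1[v\ne r\text{ and }v\text{ is live}],\tag{1}$$
where $0\le g(v)\le3$. The term $N$ gives the bound of [1], and the sum is what that bound leaves out. Two examples precede the proof.

**Example 1.** A *tall* binary tree is one in which every internal vertex has a receiver as a child. Let all links be off. Every internal vertex is a head and contributes 1 to both sums. Hence $\tau(x)=C(x)=N-1$. ∎

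**Example 2.** In any tree, let all links be on. Then $r$ is the only head and $C(x)=\lceil N/2\rceil$. This corrects Example 3 of [1], which asserts that the tall tree with four receivers needs three quartets in this case. In fact $(R_1,R_4)$ and $(R_2,R_3)$ suffice. The first puts $J_1=J_4$ on the source link. The second puts $J_2=J_3$ above $B_{1,3}$, and (R) then forces $J_3=J_1$. ∎

A query *tests* a link $e$ if one of its arms contains $e$ and all other links of that arm are on. Only live links can be tested.

For a live link $e$, the *flip* $x^e$ is the following configuration. If $e$ is off, switch it on. If $e$ is on, switch it off, and then repeatedly switch off any on link that is no longer live. The lowest changed link is $e$, so distinct links give distinct flips.

**Lemma 4.2.** *(a) For a live link $e$, we have $q(x^e)\ne q(x)$ if and only if $q$ tests $e$. The two types then differ in exactly one bit.*

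*(b) For every $x'\ne x$, there is a live link $e$ of $x$ such that $q(x')\ne q(x)$ for every $q$ that tests $e$ in $x$.*

*Proof.* (a) Switching $e$ on changes exactly the arms whose only off link is $e$. Switching $e$ off changes exactly the on arms that contain $e$, because an on arm avoiding $e$ keeps each of its own links live. At most one arm of a query contains $e$.

(b) If some link is on in $x$ and off in $x'$, take that link. An arm testing it is on in $x$ but not in $x'$. Otherwise every link that is on in $x$ is on in $x'$. Take a lowest link $e$ at which they differ. It is live in $x'$, and hence in $x$. An arm testing it is on in $x'$ but not in $x$. ∎

*Proof of Theorem 4.1.* By Lemma 4.2, certificates are exactly the sets of queries that test every live link, and the same holds fractionally. A list that tests every live link twice is a double certificate. All links tested by a query lie in the region containing the child links of its apex. We may therefore treat one nonempty block at a time, writing $\ell,\varepsilon$ for its parameters.

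**Lower bound.** Give each terminal weight $1/2$. An arm tests at most one terminal, so a query tests total weight at most 1. Hence the fractional cost is at least $\ell/2$.

If there is only one main branch, add weight $1/2$ to its top link. A query testing that link has its apex at the head. Its other arm starts with a link that is not live, and so tests nothing. Each query still tests weight at most 1, and the bound becomes $(\ell+1)/2$.

If a main branch is mixed, no query tests both its top link and its cut terminal. Indeed, a query testing the top link has one arm that is on and one arm outside the branch. The cost is therefore at least 2. This equals $(\ell+\varepsilon)/2$ in both cases where a mixed branch enters the definition of $\varepsilon$.

Thus the fractional cost is always at least $(\ell+\varepsilon)/2$, and the integer cost is at least its ceiling.

**Construction.** We test each link $k$ times, for $k=1$ and for $k=2$. Place $k$ tokens at the lower end of each terminal. They are white if the terminal is on and black if it is cut. Label each token with a representative of its starting vertex.

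Tokens travel upward. Two tokens that reach a vertex through different child links may be *paired*: they stop, and we query their two labels. For a token left unpaired at the head, we query its label together with any receiver below another child of the head. In either case, a token's arm tests its terminal, and a white token's arm tests every link that the token crossed. So it suffices that at least $k$ white tokens cross each on link.

Say that a branch *delivers* $y$ if pairings inside it can meet this requirement on all its on links, with exactly $y$ tokens crossing its top link. A terminal delivers $k$. The tokens arriving through one child link form a *group*. We use the standard formula for matchings in complete multipartite graphs: groups of total size $t$ and largest size $t_1$ can be paired so that
$$\max\{2t_1-t,\ t\bmod 2\}\tag{2}$$
tokens remain.

**Case $k=1$.** We show by induction that every branch delivers 1 or 2. Consider the groups at the lower end of a non-terminal link $e$. Reserve a white token, taking it from a group of size 2 if there is one. This is possible because some child link is on, and a group of size 2 must arrive through an on link. If a remaining group has size 2, another remaining group is nonempty. So by (2), pairing leaves at most one token. Send it through $e$ with the reserved token.

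At the head, two or more main branches leave at most one token, giving $\lceil\ell/2\rceil$ queries. A single main branch gives $\lceil(\ell+1)/2\rceil$. Both are at most $\lceil(\ell+\varepsilon)/2\rceil$.

**Case $k=2$.** A mixed branch delivers 4, with no pairings. We show by induction that every other branch delivers 2. If such a branch has size at least 2, it can then also deliver 4, by cancelling one pairing and letting both tokens travel on.

Let $e$ be a non-terminal link whose branch is not mixed. If its lower end has only one live child link, pass on the two tokens from that link. Otherwise there are at least two groups, each of size 2 or 4. Reserve two white tokens as follows.

1. If at least two groups have size 4, take one token from each of two such groups.
2. If exactly one group has size 4, take both tokens from it.
3. If no group has size 4 and at least two child links are on, take one token from each of two such links.
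4. Otherwise exactly one child link is on. If there are at least two cut child links, take both tokens of the on link. If there is just one, the branch at the on link has size at least 2, since the branch at $e$ is not mixed. Let it deliver 4 and apply rule 2.

In each case the remaining total is even and no group exceeds half of it. All remaining tokens can be paired, and the two reserved tokens cross $e$.

At the head, a single main branch delivering $y\in\{2,4\}$ gives $(2\ell-y)/2+y=\ell+\varepsilon$ queries. With two or more main branches, all tokens can be paired, giving $\ell$ queries, unless there are exactly two groups, of sizes 4 and 2. In that event, let the second branch deliver 4 if its size is at least 2. If its size is 1, then $\ell=3$, and two pairs and two unpaired tokens give $4=\ell+\varepsilon$ queries.

Giving each entry weight $1/2$ matches the fractional lower bound. ∎

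## V. Lower Bound with Noise

**Theorem 5.1.** *Assume the noise model of Section III. For every $\delta$-correct algorithm and every configuration $x_0$, there is a configuration $x$, obtained from $x_0$ by at most $1.4N/\sqrt L$ successive flips, such that*
$$n(x)\ \ge\ \frac{(1-\delta)\max\{\tau(x),\tau(x_0)\}\,L-10N\sqrt L}{D^+}.$$

Comparing $x$ with one alternative at a time would give only $\ln(1/\delta)$ in place of $L$. To gain the term $\ln N$, we find an $x$ whose flips must share a single error budget. The first lemma shows that moving to such an $x$ loses little.

**Lemma 5.2.** *For every live link $e$, we have $\tau(x^e)\ge\tau(x)-5$.*

*Proof.* Let $v$ be the head whose region contains $e$. The flip changes only links on the path from $v$ down through $e$. It changes the liveness only of links on this path and of the parent link of $v$.

Set aside at most three heads of $x$: the vertex $v$, the lower end of $e$, and the head whose region contains the parent link of $v$. Every other head of $x$ remains a head, with the same labelled block and the same value of $g$. Since $0\le g\le3$, the right side of (1) drops by at most 9. ∎

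For a live link $e$ of $x$, let $p_e(x)$ be the probability that the algorithm outputs $x$ when the truth is $x^e$.

**Lemma 5.3.** *For every $K>1$, some $x$ reachable from $x_0$ by at most $N\ln4/\ln K$ flips satisfies $\sum_e p_e(x)\le K\delta$.*

*Proof.* Let $\mathcal B_t$ be the set of configurations reachable from $x_0$ by at most $t$ flips. Since $|\mathcal B_0|=1$ and $|\mathcal B_t|<4^N$, some $t\le N\ln4/\ln K$ has $|\mathcal B_{t+1}|\le K|\mathcal B_t|$. Distinct pairs $(x,e)$ give distinct pairs $(x,x^e)$, so
$$\sum_{x\in\mathcal B_t}\sum_e p_e(x)\le\sum_{x'\in\mathcal B_{t+1}}\Pr\nolimits_{x'}[\text{output}\ne x']\le\delta|\mathcal B_{t+1}|\le K\delta|\mathcal B_t|.$$
Some $x\in\mathcal B_t$ is at most the average. ∎

*Proof of Theorem 5.1.* Take $x$ from Lemma 5.3 with $K=e^{\sqrt L}$. It is at most $1.4N/\sqrt L$ flips from $x_0$. Write $\tau=\tau(x)$ and $p_e=p_e(x)$. We may assume that $n(x)$ is finite.

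Let $n_q$ be the expected number of uses of query $q$ under $x$. The change-of-measure inequality [9, Lemma 1] states that, for any $x'$ and any event $\mathcal E$ determined when the algorithm stops,
$$\sum_q n_q\,\mathrm{KL}(W_{q(x)}\|W_{q(x')})\ \ge\ \mathrm{kl}\big(\Pr\nolimits_x[\mathcal E],\Pr\nolimits_{x'}[\mathcal E]\big).\tag{3}$$
Here $\mathrm{kl}$ is binary relative entropy, and $\mathrm{kl}(\alpha,\beta)\ge\alpha\ln(1/\beta)-\ln2$. Take $x'=x^e$ and $\mathcal E=\{\text{output}=x\}$. Lemma 4.2(a) gives
$$D^+\sum_{q\text{ tests }e}n_q\ \ge\ (1-\delta)\ln(1/p_e)-\ln2.\tag{4}$$

By linear programming duality, there are weights $w_e\ge0$ on the live links, with sum $\tau$, such that each query tests total weight at most 1. In particular $w_e\le1$, so $\sum_e w_ep_e\le K\delta$. Sum (4) with these weights and apply Jensen's inequality:
$$D^+n(x)\ge(1-\delta)\sum_e w_e\ln\frac1{p_e}-\tau\ln2\ \ge\ (1-\delta)\,\tau\ln\frac{\tau}{K\delta}-\tau\ln2 .$$
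Since $N/2\le\tau\le N$ and $L>1$, this is at least
$$(1-\delta)\tau L-N(\sqrt L+2\ln2)\ \ge\ (1-\delta)\tau L-3N\sqrt L.$$
Finally, Lemma 5.2 gives $\tau\ge\tau(x_0)-7N/\sqrt L$. ∎

## VI. The Guess-and-Certify Algorithm

With noise, confirming a configuration costs much more than guessing it. An algorithm can therefore afford to guess first and then spend almost all its queries on an optimal certificate. A cheap guess for the whole tree would contain mistakes, so the Guess-and-Certify Algorithm (GCA) works on small pieces, from the receivers upward.

Put $s=\lceil L\rceil$ and $\Lambda=L+\ln L+c$, where $c\ge2$ is a sufficiently large constant depending only on the noise. Let $\lambda=\max_{a,b,y}|\ln(W_a(y)/W_b(y))|$.

**Pieces.** Visit the internal vertices bottom-up. The *bundle* of a link consists of that link and the unassigned links below it. *Mark* $v$ if the bundles of its child links contain at least $s$ links in total, or if $v=r$.

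At a marked vertex, collect these bundles one at a time, closing a piece as soon as it has at least $s$ links and at least two bundles. Add any remainder to the last piece closed there. If no piece was closed, which can happen only at $r$, the bundles form one piece.

A bundle has at most $s$ links, so a piece $P$ has $|P|\le3s$ links. All pieces except possibly one have at least $s$ links. Each piece is a tree whose internal vertices have at least two children, and whose leaves are receivers or marked vertices. Its non-root internal vertices keep all their child links. Section IV therefore applies to $P$, with its leaves as receivers, and the restriction $x|_P$ is a configuration of $P$.

**Proxies.** Pieces are processed in the order in which they were formed. When $P$ is reached, all links below its leaves have been labelled. For each leaf $u$ of $P$, choose a receiver $\rho(u)$ joined to $u$ by a downward path labelled on, if there is one. Otherwise choose any receiver below $u$. A query $(u,u')$ in $P$ is carried out as $(\rho(u),\rho(u'))$.

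**Guess.** Label the links of $P$ bottom-up. A link that is not live in the current guess is labelled off. For a live link, pair a representative of its lower end, according to the guess, with any leaf reached through a sibling link. Repeat this query $\lceil6(\lambda/D^-)^2\ln\Lambda\rceil$ times, decode its type by maximum likelihood, and give the link the first bit.

**Check$(q,a)$.** Repeat $q$ at most $n_0=\lceil\Lambda/D^-\rceil$ times, obtaining $Y_1,Y_2,\dots$. Pass as soon as
$$\sigma_b(n):=\sum_{t\le n}\ln\frac{W_a(Y_t)}{W_b(Y_t)}\ \ge\ \frac\Lambda2\qquad\text{for all }b\ne a.$$
Fail if this never happens.

> **Algorithm 1 (GCA).**
> 1. With probability $\delta-\delta/L$, output an arbitrary configuration and stop.
> 2. For each piece $P$, in order:
>    - (a) Choose proxies for its leaves.
>    - (b) Guess a configuration $\hat z$ of $P$.
>    - (c) Build a double certificate for $\hat z$. Run Check$(q,q(\hat z))$ on each entry $q$, with fresh samples.
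>    - (d) If all checks pass, label $P$ by $\hat z$. Otherwise return to (b).
> 3. Output the labels.

Step 1 serves only to attain the factor $1-\delta$ and would be omitted in practice.

### A. Properties of GCA

**Theorem 6.1.** *Under the noise model of Section III, GCA is $\delta$-correct, and for every configuration $x$,*
$$n(x)\le(1-\delta)\,\tau(x)L/D^-+O(N\sqrt L).$$

**Lemma 6.2.** *For every $x$, we have $\sum_P\tau(x|_P)\le\tau(x)+14N/L$.*

*Proof.* Let $m$ be the number of pieces. If $m=1$, there is nothing to prove. Otherwise $s\le2N$, and $m\le2N/s+1\le4N/L$. There are at most $m$ marked vertices, and each is a leaf of at most one piece. So the pieces have at most $N+m$ leaves in total.

Call a head of $x|_P$ *exceptional* if it is the root of $P$, or if its region contains a link ending at a marked vertex. There are at most $2m$ exceptional heads over all pieces. Every other head belongs to just one piece, and is a head of $x$ with the same block and the same value of $g$. Applying (1) to each piece gives $2\sum_P\tau(x|_P)\le2\tau(x)+m+6m$. ∎

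**Lemma 6.3.** *If the true type of $q$ is not $a$, Check$(q,a)$ passes with probability at most $e^{-\Lambda/2}$. If it is $a$, the check fails with probability at most $3e^{-\Omega(\Lambda)}$ and uses at most $\Lambda/(2D^-)+O(\sqrt\Lambda)$ queries in expectation.*

*Proof.* Under type $b\ne a$, the process $e^{\sigma_b(n)}$ is a nonnegative martingale with mean 1. The maximal inequality gives the first claim.

Under type $a$, the increments of $\sigma_b$ lie in $[-\lambda,\lambda]$ and have mean at least $D^-$. For $\theta\le nD^-$, Hoeffding's inequality gives
$$\Pr\Big[\min_{b\ne a}\sigma_b(n)\le\theta\Big]\le3\exp\Big(-\frac{(nD^--\theta)^2}{2n\lambda^2}\Big).\tag{5}$$
Take $\theta=\Lambda/2$. At $n=n_0$ this bounds the failure probability. The expected duration is the sum, over $0\le n<n_0$, of the probability of not having passed by time $n$. The terms with $n<\Lambda/(2D^-)$ contribute at most $\Lambda/(2D^-)+1$. By (5), the others contribute $O(\sqrt{n_0})$. ∎

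*Proof of Theorem 6.1.* Ignore Step 1 for now. Fix a piece $P$ and condition on everything before it.

We first show that the queries in $P$ behave according to some configuration $z$ of $P$, even if earlier labels are wrong. Declare a link $f$ on in $z$ if, for some leaf $u$ of $P$ below $f$, the path from the upper end of $f$ to $\rho(u)$ is on in $x$. This is a configuration. An arm ending at $u$ is on in $z$ exactly when its extension to $\rho(u)$ is on in $x$. So the implemented queries have types $q(z)$.

If all earlier labels are right, then $z=x|_P$. Indeed, every on link of $x|_P$ leads by an on path to a leaf of $P$ that is live in $x$, and the proxy of that leaf is a representative.

Call one execution of (b) and (c) an *attempt*. If every decoding is right, induction over the links gives $\hat z=z$. By (5) with $\theta=0$, and since $s\le\Lambda$, the guess is wrong with probability at most $3s\cdot3\Lambda^{-3}\le9\Lambda^{-2}$. There are at most $2|P|\le6\Lambda$ checks. By Lemma 6.3, for large enough $c$, an attempt guesses $z$ and accepts it with probability at least $1-1/\Lambda$. Attempts are independent and identically distributed, so their expected number is at most $1+2/\Lambda\le2$.

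*Correctness.* A wrong guess disagrees with $z$ on at least two entries of its double certificate. It is therefore accepted with probability at most $e^{-\Lambda}$. So the piece is labelled differently from $z$ with probability at most $2e^{-\Lambda}$. There are fewer than $N$ pieces. Considering the first wrong piece shows that some label is wrong with probability at most $2Ne^{-\Lambda}\le\delta/L$.

*Cost.* Guessing costs $O(|P|\ln\Lambda)$ queries. Checking a right guess costs at most $2\tau(z)\big(\Lambda/(2D^-)+O(\sqrt\Lambda)\big)$ in expectation. Checking a wrong guess costs $O(|P|\Lambda)$, and this happens with probability at most $1/\Lambda$. Now $\tau(z)\le|P|$ and $\Lambda=L+O(\sqrt L)$. By Wald's identity, the expected cost of the piece is at most
$$\tau(z)L/D^-+O(|P|\sqrt L).$$
The event $z\ne x|_P$ has probability at most $\delta/L$. After averaging over the past, replacing $z$ by $x|_P$ therefore costs only $O(|P|)$. Summing over the pieces and using Lemma 6.2 gives $\tau(x)L/D^-+O(N\sqrt L)$.

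Step 1 raises the error probability to at most $\delta$ and multiplies the expected cost by $1-\delta+\delta/L$. ∎

Let $\kappa(T)=\max_x\tau(x)$. Applying Theorem 5.1 to a maximizer $x_0$, together with Theorem 6.1, gives the main conclusion.

**Corollary 6.4.** *For balanced noise, every tree $T$ and every $0<\delta\le1/2$, the minimum of $\max_x n(x)$ over $\delta$-correct algorithms is*
$$(1-\delta)\,\kappa(T)L/D\ \pm\ O(N\sqrt L).$$

Since $\kappa(T)\ge N/2$, the relative error tends to zero whenever $N/\delta\to\infty$.

### B. Comparison to REA

**1) Worst-case coefficients.** The direct way to protect REA is to repeat each query until its type can be decoded with error at most $\delta/N$. Under balanced noise, (3) shows that such a decoder needs at least $(L-O(1))/D$ repetitions on average, even if it is sequential. So this approach has coefficient at least $N-1$, where GCA has $\tau(x)\le\kappa(T)$. We now evaluate $\kappa$ for the families simulated in [1].

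**Theorem 6.5.** *The coefficient $\kappa$ takes the following values.*

| Tree | $\kappa(T)$ |
|---|---|
| Star | $N/2$ |
| Perfect $d$-ary, $d\ge3$, $N\ge d^4$ | $\frac N2(1+d^{-1}+d^{-3}+d^{-4})$ |
| In particular, perfect ternary, $N\ge81$ | $56N/81$ |
| Perfect binary, $N\ge32$ | $57N/64$ |
| Tall binary | $N-1$ |

*Proof.* In a star, the only head is $r$ and $g(r)=0$. The tall tree is settled by Example 1.

In a perfect $d$-ary tree, define the *score* of a vertex as the sum of $g$ over the heads at or below it. For a non-root vertex at height $h\ge1$ above the receivers, consider the maximum score in four situations:

- $A$: its parent link is on;
- $M$: its parent link is on and has a mixed branch;
- $U$: its parent link is cut;
- $Z$: its parent link is not live.

The branch at an on link ending at an internal vertex contains all $d$ child links of some vertex of height 1. So it has size at least $d$. Hence $M=-\infty$ for $d\ge3$. For $d=2$, a mixed branch above height 1 must continue through a single live child link.

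At height 1 we have $A=Z=0$ and $U=1$, and $M=0$ if $d=2$. Write $G=\max\{A,U,Z\}$. The values one level higher are
$$\begin{aligned}A'&=A+(d-1)G,\qquad M'=M+Z,\\ U'&=\max\{A+(d-1)G+1,\ \ A+(d-1)Z+2,\ \ M+Z+3,\ \ M+U+2\},\\ Z'&=\max\{dZ,\ \ dU,\ \ U+(d-1)Z+1\}.\end{aligned}$$
For $A'$ and $M'$, the vertex is not a head and must have an on child link. For $U'$, it is a live head. The four terms cover $\varepsilon=0$, one non-mixed main branch, one mixed main branch, and a mixed branch beside a cut link. Each term is attained or exceeded by some configuration. For $Z'$, all child links are off, and $g=1$ exactly when one of them is live and the others are not.

Iterating gives the following values.

| $h$ | $(A,M,U,Z)$ for $d=2$ | $(A,U,Z)$ for $d\ge3$ |
|---|---|---|
| 1 | $(0,0,1,0)$ | $(0,1,0)$ |
| 2 | $(1,0,3,2)$ | $(d-1,\ d,\ d)$ |
| 3 | $(4,2,5,6)$ | $(d^2-1,\ d^2+1,\ d^2+1)$ |
| 4 | $(10,8,12,12)$ | $(d^3+d-2,\ d^3+d,\ d^3+d+1)$ |
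| 5 | $(22,20,24,25)$ | |

The last entry of each column satisfies $A=Z-3$, $U=Z-1$ and $M\le Z-5$. Substitution shows that these relations persist, with $Z'=dZ$. At the height of the root, therefore, $Z=25N/32$ for $d=2$, and $Z=(d^3+d+1)N/d^4$ for $d\ge3$. The root does not receive the indicator term in (1), so $2\kappa=N+\max\{U-1,Z\}=N+Z$. ∎

**2) Individual topologies.** One might hope to match Theorem 6.1 by protecting a better noiseless algorithm than REA. However, no deterministic noiseless algorithm stays close to the certificate size on all inputs.

**Proposition 6.6.** *On a perfect binary tree with $N\ge4$, every correct deterministic noiseless algorithm makes at least $3N/4$ queries on some $x$ with $C(x)\le N/2+1$.*

*Proof.* An adversary gives both links of each pair of sibling receivers the same label, and makes every other link on exactly when it is live. An arm is then on exactly when the pair in which it ends is on. The adversary labels a pair when a query first involves it. The label is on if the query consists of that pair, and off otherwise.

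By Lemma 4.2, every live link must be tested. An on pair receives two arms in its first query, and needs a third to test the link above its parent. An off pair receives one arm in its first query. It needs two more, since only the pair's own query tests its links. So at least three arms end in each of the $N/2$ pairs, which requires $3N/4$ queries.

In Theorem 4.1, each off pair contributes 1. The only other block that can be nonempty is that of the root. It has two terminals for each on pair and $\varepsilon\le1$. Hence $C(x)\le N/2+1$. ∎

## VII. Extensions

### A. Monitoring a Stored Topology

Suppose that a previous measurement found $x_0$. Run the checks of a double certificate for $x_0$, with threshold $\frac12\ln(2/\delta)$ and no cap on the repetitions. Alternate their queries with those of GCA, run with error $\delta/2$. Output $x_0$ if all checks pass before GCA stops, and otherwise output the answer of GCA.

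If the truth is not $x_0$, all checks pass with probability at most $\delta/2$, by the martingale bound in Lemma 6.3. The combined algorithm is thus $\delta$-correct. By (5), it uses only $O(N\ln(2/\delta))$ expected queries on $x_0$. So an unchanged topology can be confirmed without the factor $\ln N$. This also shows that Theorem 5.1 cannot be strengthened to require $x=x_0$.

### B. Unbalanced Noise

Theorems 5.1 and 6.1 hold for all noise laws allowed in Section III. They always give a worst-case cost of $\Theta(N\ln(N/\delta))$, but their leading constants differ by the factor $D^+/D^-$. We leave the exact constant for unbalanced noise open.

## VIII. Conclusion

We have determined how many quartets are needed to certify any two-source topology when the tree of the first source is given. Under balanced noise, the fractional version of this number gives the leading term in the cost of learning the topology. In the worst case, the coefficient $N-1$ of REA can be lowered to $N/2$ on stars, to $56N/81$ on large perfect ternary trees and to $57N/64$ on large perfect binary trees, and no further. On tall binary trees it cannot be lowered at all. The noisy bounds are asymptotic in $N/\delta$, and we have not optimized their lower-order terms for small networks.
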